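\documentclass{article}
\usepackage[margin=3.3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bb}{\mathbf{b}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
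\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically Exact Worst-Case Iteration Counts\\ for GMRES on Tall Rectangles, with and without Deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Keywords:} GMRES bounds, Weighted GMRES, Deflated GMRES, superlinear convergence, non-normal matrices, worst-case analysis

\textbf{AMS Subject Classification:} 65F10, 65F08, 41A10

\begin{abstract}
GMRES is analyzed for $\bA\bx=\bb$ with a Hermitian positive definite preconditioner $\bH$, in the $\bH$-inner product and in exact arithmetic. Let $\bM$ and $\bN$ be the Hermitian and skew-Hermitian parts of $\bA$, let $s_j$ be the moduli of the eigenvalues of $\bH\bN$, and let
\[
\Phi(T)=\inf_{a>0}\Big\{aT+\sum_{s_j>a}\sqrt{1-a^2/s_j^2}\Big\}.
\]
If $\bM$ is positive semi-definite then, for any $\delta>0$, after $(1+\delta)\Phi(T)+C_\delta\lambda_{\max}(\bH\bM)T$ iterations every residual has been reduced as much as by the flow $\br'=-\bA\bH\br$ in time $T$, up to a remainder that is exponentially small in the number of iterations. For positive definite $\bM$ and tolerance $e^{-L}$, the resulting iteration count has leading term $\Phi(L/\lambda_{\min}(\bH\bM))$. When the $s_j$ are bounded by a given log-convex sequence, such as a power law, and this term dominates $\kappa(\bH\bM)L$, we prove that it is the exact worst case, with constant one. The same holds after deflating dominant eigenvectors of $\bH\bN$. In this regime, each such deflation vector saves at most one iteration in the worst case, up to lower order terms.
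\end{abstract}

\section{Introduction}

Consider a linear system
\begin{equation}\label{eq:sys}
\bA\bx=\bb,\qquad \bA=\bM+\bN\in\mathbb C^{n\times n},
\end{equation}
where $\bA$ is non-singular, $\bM$ is Hermitian and $\bN$ is skew-Hermitian. The system is solved by GMRES with a Hermitian positive definite (hpd) preconditioner $\bH$, and the residual is minimized in the norm $\|\br\|_\bH=(\br^*\bH\br)^{1/2}$. We write $s_1\ge s_2\ge\dots$ for the moduli of the eigenvalues of $\bH\bN$, and we suppose that the eigenvalues of $\bH\bM$ lie in $[\mu,\Lambda]$, with $\mu\geq 0$.

For $\mu>0$, Spillane and Szyld \cite{SS25}, building on \cite{Sp24,SS24}, enclose the field of values of the preconditioned operator in the rectangle $[\mu,\Lambda]+i[-s_1,s_1]$. They bound the residual through a min-max problem on this rectangle, and they lower its half-height to $s_{m+1}$ by deflating $m$ eigenvectors of $\bH\bN$. In their convection-dominated example the rectangle is much taller than it is wide. There, the bounds confirm that deflation helps, but they do not predict the residual. Three questions are left open. How many iterations does GMRES need on such problems? How many of them does deflation save? Is their assumption $\bY=\bH\bA\bZ$ on the deflation operator, which is impractical for this deflation space, really needed?

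Our answers are expressed through one function. Let $\psi(x)=\sqrt{1-x^{-2}}$ for $x>1$ and $\psi(x)=0$ for $0\le x\le1$. For a finite or infinite non-increasing sequence $s=(s_j)$ of non-negative numbers, define
\begin{equation}\label{eq:Phi}
\Phi_s(T):=\inf_{a>0}\Big\{aT+\sum_{j}\psi(s_j/a)\Big\},\qquad T\ge0 .
\end{equation}
The threshold $a$ is the half-height of a rectangle. Each unit of $T$ costs $a$ iterations, and each eigenvalue above the threshold costs $\psi(s_j/a)<1$ iterations. In Section~\ref{sec:bounds} we prove that, for every $\delta\in(0,1)$ and every initial residual,
\begin{equation}\label{eq:intro1}
\|\br_k\|_\bH\le\|e^{-T\bA\bH}\br_0\|_\bH+Ce^{-ck}\|\br_0\|_\bH
\quad\text{if}\quad k\ge(1+\delta)\Phi_s(T)+C\Lambda T .
\end{equation}
The constants $C,c>0$ depend only on $\delta$. The bound involves neither the dimension nor the conditioning of eigenvectors, and it remains valid for $\mu=0$, when the rectangle contains the origin. In Section~\ref{sec:defl} we turn to Deflated GMRES, both with $\bY=\bH\bA\bZ$ and with the practical choice $\bZ=\bY$.

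Section~\ref{sec:worst} contains the matching lower bound. Let $\mu>0$, and let the eigenvalues of $\bH\bN$ be bounded in modulus by a log-convex sequence $s$. The worst-case number $k_m(L)$ of iterations needed to reduce the residual by $e^{-L}$, $L\ge1$, after deflation of $m\ge0$ dominant eigenvectors, satisfies
\begin{equation}\label{eq:intro2}
(1-\delta)\,\Phi_{s^{(m)}}(L/\mu)-C\ \le\ k_m(L)\ \le\ (1+\delta)\,\Phi_{s^{(m)}}(L/\mu)+C\,\frac{\Lambda}{\mu}L ,
\end{equation}
where $s^{(m)}=(s_{m+1},s_{m+2},\dots)$. We say that the rectangle is \emph{tall} when $\Phi_{s^{(m)}}(L/\mu)$ is large compared with $(\Lambda/\mu)L$. In this regime \eqref{eq:intro2} determines $k_m(L)$ up to a factor $1+o(1)$. Non-normality and inexact preconditioning of $\bM$ then do not affect the leading term. Having the exact constant is what allows us to compare $k_m$ with $k_0$, since estimates up to a constant factor say nothing about their difference. In Section~\ref{sec:num} the formula is compared with the experiments of \cite{SS25}.

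The closest earlier results are the following. Field of values bounds \cite{BGT05,CP17,SS25} give a linear rate, and the recent solution of Crouzeix's conjecture (see \cite{LS26}) changes only their prefactor. Matching orders of complexity for normal matrices with spectrum in an annular sector are proved in \cite{CEMMU26}. Superlinear bounds are classical when the Hermitian part is inverted exactly, or more generally for compact perturbations of the identity \cite{Wid78,Mor97}; see \cite{FKLR26} for recent work. Blechta \cite{Ble21} allows a general unperturbed operator, through its one-step convergence factor. Exact superlinear rates were obtained by Beckermann and Kuijlaars \cite{BK01} for sequences of Hermitian matrices, from a constrained equilibrium problem. Formally, \eqref{eq:Phi} is what their formula becomes when the origin approaches the spectrum. Their root asymptotics do not apply here, because our matrices are not normal and the residuals of interest are of size $e^{-o(k)}$.

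Several tools are borrowed. The use of perturbation determinants for Krylov methods is due to Nevanlinna \cite{Nev96}. Contour integral estimates for polynomial approximations of the exponential, and the threshold $k\approx s_1T$ for skew-Hermitian matrices, are in \cite{HL97}. The lower bound uses tridiagonal matrices, in the tradition of \cite{Nem92}, and it is guided by the arcsine mixtures of \cite{KVA99}. To our knowledge, \eqref{eq:intro1} and \eqref{eq:intro2} are new.

\section{GMRES convergence bounds}\label{sec:bounds}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb P_k$ is the set of polynomials of degree at most $k$. The function $\Phi_s$ is an infimum of affine functions of $T$ with non-negative coefficients. Hence it is non-decreasing, and $\Phi_s(tT)\le t\,\Phi_s(T)$ for $t\ge1$. It is also non-decreasing in each $s_j$.

\subsection{Polynomial approximation of the resolvent}

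We first approximate the resolvent of a perturbed Hermitian matrix. Let $J(w)=(w+w^{-1})/2$, and let $\Gamma_r$ be the ellipse $\{J(w);\,|w|=r\}$. For $z=J(w)$ we have $|z-1|+|z+1|=2J(|w|)$, so that
\begin{equation}\label{eq:dist}
|J(w)-J(w')|\ge J(|w|)-J(|w'|),\qquad |w|\ge|w'|\ge1 .
\end{equation}

\begin{lemma}\label{lem:res}
Let $\bX=\bS+\bF$ with $\bS$ Hermitian. Let $x_1,\dots,x_m$ be the eigenvalues of $\bS$ outside $[-1,1]$. Write $x_j=J(w_j)$ with $w_j$ real and $|w_j|>1$, and set
\[
g_j(w)=\frac{w-w_j}{ww_j-1}.
\]
Let $r>1$, $d_r=J(r)-1$ and $0<\theta\le1/4$, and assume that $\|\bF\|\le\theta d_r/2$. Let $z_0=J(w_0)$, where $|w_0|>r$ and $|g_j(w_0)|\ge1/2$ for all $j$. Then $z_0\bI-\bX$ is non-singular and, for each $k\ge1$, there is $p\in\mathbb P_{k-1}$, depending continuously on $z_0$, such that
\begin{equation}\label{eq:res}
\|(z_0\bI-\bX)^{-1}-p(\bX)\|\le\frac{4r\,e^{5\theta m}}{d_r\,\big(J(|w_0|)-J(r)\big)}\Big(\frac{r}{|w_0|}\Big)^{k}\prod_{j=1}^m\frac1{|g_j(w_0)|}\cdot
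\end{equation}
\end{lemma}

\begin{proof}
Let the columns of $\bV$ be orthonormal eigenvectors for $x_1,\dots,x_m$. Set $\bD=\diag(x_j-\operatorname{sgn}x_j)$ and $\bS_0=\bS-\bV\bD\bV^*$, so that the spectrum of $\bS_0$ is in $[-1,1]$. Let $z=J(w)$ with $|w|\ge r$. By \eqref{eq:dist}, $z$ is at distance at least $d_r$ from $[-1,1]$. Therefore $\bG=(z\bI-\bS_0-\bF)^{-1}$ exists, and
\[
\|\bG\|\le 2/d_r,\qquad\|\bG\bF\|\le\theta,\qquad \bI+\bG\bF=\bG(z\bI-\bS_0).
\]
Define
\[
o_j(w)=\frac{(ww_j-1)^2}{2ww_j},\qquad c_j(w)=\frac{x_j-\operatorname{sgn}x_j}{o_j(w)}\cdot
\]
Then $z-x_j=o_jg_j$. Moreover $|g_j|\le1$, and
\[
|c_j|=\frac{|w|\,(|w_j|-1)^2}{|ww_j-1|^2}\le\frac1{|w|}\le1 .
\]
Consequently, the $m\times m$ matrix
\[
\bK(w)=\diag(g_j)-\diag(c_j)\bV^*\bG\bF\bV
\]
is analytic for $|w|\ge r$ and satisfies $\|\bK\|\le1+\theta$. Let $\Delta=\det\bK$. Factoring out $\diag(g_j(w_0))$ gives
\begin{equation}\label{eq:Delta}
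|\Delta(w_0)|\ge(1-2\theta)^m\prod_j|g_j(w_0)|>0 .
\end{equation}

From $z\bI-\bX=\bG^{-1}-\bV\bD\bV^*$ we obtain $(z\bI-\bX)\bG=\bI-\bV\bD\bV^*\bG$ and
\[
(z\bI-\bX)(\bI+\bG\bF)\bV=\bV\big[\diag(z-x_j)-\bD\bV^*\bG\bF\bV\big]=\bV\diag(o_j)\bK .
\]
Since $\diag(o_jc_j)=\bD$, it follows that $(z\bI-\bX)\bR=\Delta\bI$, where
\[
\bR:=\Delta\bG+(\bI+\bG\bF)\bV\operatorname{adj}(\bK)\diag(c_j)\bV^*\bG .
\]
(If $m=0$, take $\Delta=1$ and $\bR=\bG$.) In particular, $z_0\bI-\bX$ is non-singular. The function $\bR$ is analytic on and outside $\Gamma_r$. Because $\|\operatorname{adj}\bK\|\le\|\bK\|^{m-1}$, it satisfies $\|\bR\|\le4(1+\theta)^m/d_r$.

The function $U(z)=w^k\Delta(w)$ is analytic outside $\Gamma_r$ and is $O(|z|^k)$ at infinity. Let $p\in\mathbb P_{k-1}$ be the polynomial part of the Laurent expansion at infinity of $U(z)/\big(U(z_0)(z-z_0)\big)$. We integrate over a large circle, and then shrink the circle onto $\Gamma_r$, crossing only the pole $z_0$:
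\[
p(\bX)=\frac1{2\pi i}\oint\frac{U(z)(z\bI-\bX)^{-1}}{U(z_0)(z-z_0)}\,dz
=(z_0\bI-\bX)^{-1}+\frac1{2\pi i}\oint_{\Gamma_r}\frac{w^k\,\bR}{U(z_0)(z-z_0)}\,dz .
\]
The length of $\Gamma_r$ is at most $2\pi r$. Now \eqref{eq:res} follows from \eqref{eq:dist}, \eqref{eq:Delta} and the inequality $(1+\theta)/(1-2\theta)\le e^{5\theta}$.
\end{proof}

\begin{remark}
No gap is required between $[-1,1]$ and the $x_j$, and the $x_j$ may be arbitrarily large. The eigenvalues of $\bX$ are never located, since the determinant $\Delta$ cancels the poles of the resolvent. Apart from the prefactor, the perturbation $\bF$ costs only $e^{5\theta m}$.
\end{remark}

\subsection{The general case}

Applied directly at $z_0$ close to the spectrum, Lemma~\ref{lem:res} gives nothing, because $e^{5\theta m}$ exceeds the gain. We apply it farther away, and return to the origin by a Cauchy integral.

\begin{theorem}[Comparison with the flow]\label{th:flow}
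For every $\delta\in(0,1)$ there are $C,c>0$, depending only on $\delta$, with the following property. Let $\bB=\bN+\bE$, where $\bN$ is skew-Hermitian with singular values $s=(s_j)$ and $\|\bE\|\le\Lambda$. Assume that $\bB+\bB^*$ is positive semi-definite. If $T>0$ and
\[
k\ge(1+\delta)\Phi_s(T)+C\Lambda T,
\]
then there is $q\in\mathbb P_k$ with $q(0)=1$ such that
\[
\|q(\bB)\bv\|\le\|e^{-T\bB}\bv\|+Ce^{-ck}\|\bv\|\qquad\text{for all }\bv .
\]
\end{theorem}

\begin{proof}
Set
\[
\eps=\frac\delta{32},\qquad y_0=\frac\eps4,\qquad \xi=\frac{\eps y_0^2}{8},\qquad r=e^{\eps\xi/2},\qquad\theta=\frac{\eps^{3/2}\xi}{20},
\]
and let $C\ge4/(\theta d_r)$. The constant $C$ will be enlarged in the course of the proof. We may assume that $\eps k\ge2$, since otherwise $q=1$ will do for $C$ large.

\emph{Step 1: the threshold.} By hypothesis, $\Phi_s(T)+C\Lambda T/2\le k/(1+\delta)\le(1-16\eps)k$. Choose $a_1>0$ that attains the infimum in \eqref{eq:Phi} to within $8\eps k$, and let $a_2=\max\{a_1,C\Lambda/2\}$. Then
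\[
a_2T+\sum_j\psi(s_j/a_2)\le(1-8\eps)k .
\]
Let $a=(1+4\eps)a_2$, and let $m$ be the number of $s_j>a$. Each of these contributes at least $\psi(1+4\eps)\ge\sqrt\eps$ to the last sum. After replacing $\bB$ by $\bB/a$ and $T$ by $aT$, we may assume that $a=1$, and we have
\begin{equation}\label{eq:norm}
T+\sum_j\psi(s_j)\le(1-4\eps)k,\qquad m\le k/\sqrt\eps,\qquad\|\bE\|\le\theta d_r/2 .
\end{equation}

\emph{Step 2: the target.} Let $f(\lambda)=e^{-T\lambda}(1+\lambda)^{-\eps k}$. The matrices $e^{-t\bB}$, $t\ge0$, are contractions. So is $(\bI+\bB)^{-\eps k}$, which is their average with respect to a Gamma distribution. Thus
\begin{equation}\label{eq:target}
\|f(\bB)\bv\|\le\|e^{-T\bB}\bv\|,\qquad f(0)=1 .
\end{equation}
It suffices to find $P\in\mathbb P_k$ with $\|f(\bB)-P(\bB)\|\le\frac12Ce^{-ck}$. Indeed, the block diagonal matrix $\diag(\bB,0)$ satisfies the same hypotheses. Applying the construction to this matrix also gives $|1-P(0)|\le\frac12Ce^{-ck}$, and then $q=P+1-P(0)$ has the required properties.

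Cauchy's formula in the half-plane $\Re\lambda\ge-\xi$ reads
\begin{equation}\label{eq:cauchy}
f(\bB)=\frac1{2\pi}\int_{\mathbb R}f(-\xi+iy)\,\big(\bB+(\xi-iy)\bI\big)^{-1}dy .
\end{equation}
The inverse has norm at most $1/\xi$. Since $(1-\xi)^2+y^2\ge(1-\xi)^2(1+y^2)$ and $1-\xi\geq e^{-2\xi}$,
\begin{equation}\label{eq:fbound}
|f(-\xi+iy)|\le e^{\xi(T+2\eps k)}(1+y^2)^{-\eps k/2}.
\end{equation}
By \eqref{eq:norm}, $T+2\eps k\le k$. Hence the part $|y|>y_0$ of \eqref{eq:cauchy} has norm at most
\begin{equation}\label{eq:tail}
\frac{e^{\xi k}}{2\xi}(1+y_0^2)^{1-\eps k/2}\le\frac1\xi\,e^{\xi k-\eps ky_0^2/4}=\frac1\xi\,e^{-\xi k}.
\end{equation}

\emph{Step 3: the cost of one eigenvalue.} Let $|y|\le y_0$. We use Lemma~\ref{lem:res} with $\bS=-i\bN$, $\bF=-i\bE$ and $z_0=y+i\xi$. Then $(\bB+(\xi-iy)\bI)^{-1}=i(z_0\bI-\bX)^{-1}$ and $|x_j|=s_j$.

Write $w_0=e^{t+i\vartheta}$ with $t>0$, so that $\cosh t\cos\vartheta=y$ and $\sinh t\sin\vartheta=\xi$. This gives $|\cos\vartheta|\le y_0$ and $\xi\le\sinh t\le(1+y_0^2)\xi$. Consequently
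\begin{equation}\label{eq:t}
(1-\eps/4)\,\xi\le t\le2\xi,\qquad e^{-t}\ge1-y_0^2 .
\end{equation}
In particular $|w_0|>r$. Next write $w_j=\pm e^{t_j}$, so that $\cosh t_j=s_j$ and $\tanh t_j=\psi(s_j)$. The identity $|w_0w_j-1|^2-|w_0-w_j|^2=(|w_0|^2-1)(w_j^2-1)$ yields
\[
|g_j(w_0)|^{-2}=1+\frac{2\sinh t\,\sinh t_j}{\cosh(t_j-t)\mp\cos\vartheta}\cdot
\]
The denominator is at least $(e^{-t}-y_0)\cosh t_j$. Therefore
\begin{equation}\label{eq:cost}
\log\frac1{|g_j(w_0)|}\le\frac{1+y_0^2}{1-y_0-y_0^2}\,\xi\,\psi(s_j)\le(1+\eps/2)\,\xi\,\psi(s_j).
\end{equation}
In particular $|g_j(w_0)|\ge1/2$, and the lemma applies.

\emph{Step 4: conclusion.} Let $p_y$ be the polynomial provided by the lemma, and set
\[
P(\lambda)=\frac i{2\pi}\int_{-y_0}^{y_0}f(-\xi+iy)\,p_y(-i\lambda)\,dy .
\]
By \eqref{eq:t}, the factor $4r/\big(d_r(J(|w_0|)-J(r))\big)$ in \eqref{eq:res} is bounded in terms of $\eps$ alone. By \eqref{eq:norm}, \eqref{eq:fbound}, \eqref{eq:t} and \eqref{eq:cost}, the logarithm of the product of $|f(-\xi+iy)|$ with the remaining factors in \eqref{eq:res} is at most
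\begin{align*}
&\xi(T+2\eps k)+\frac{\eps\xi k}4+k\Big(\frac{\eps\xi}2-\xi+\frac{\eps\xi}4\Big)+\xi\sum_j\psi(s_j)+\frac{\eps\xi k}2\\
&\qquad\le\xi k\Big(-4\eps+2\eps+\frac\eps4+\frac{3\eps}4+\frac\eps2\Big)=-\frac{\eps\xi k}2\cdot
\end{align*}
Together with \eqref{eq:tail}, this proves that $\|f(\bB)-P(\bB)\|\le\frac12Ce^{-ck}$ with $c=\eps\xi/2$, for $C$ large enough.
\end{proof}

\begin{corollary}\label{cor:count}
Let $\bB$ be as in Theorem~\ref{th:flow}, and assume that $\|e^{-t\bB}\|\le De^{-\gamma t}$ for all $t\ge0$, with $D\ge1$ and $\gamma>0$. Let $L\ge1$ and $L'=L+\log D$. There is $C$, depending only on $\delta$, such that
\[
\min_{q\in\mathbb P_k;\,q(0)=1}\|q(\bB)\|\le e^{-L}\qquad\text{if}\qquad k\ge(1+\delta)\Phi_s(L'/\gamma)+C\Lambda L'/\gamma .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:flow} with $\delta/3$ in place of $\delta$ and with $T=(1+\delta/3)L'/\gamma$. Its hypothesis holds for $C$ large, because $\Phi_s(T)\le(1+\delta/3)\Phi_s(L'/\gamma)$ and $(1+\delta/3)^2\le1+\delta$. We have $\|e^{-T\bB}\|\le e^{-\delta/3}e^{-L}$. The eigenvalues of $\bB$ have real part in $[\gamma,\Lambda]$, so $\gamma\le\Lambda$ and $k\ge CL$. For $C$ large, the remainder in Theorem~\ref{th:flow} is then at most $(1-e^{-\delta/3})e^{-L}$.
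\end{proof}

\subsection{The case of hpd preconditioning in the $\bH$-inner product}

We return to \eqref{eq:sys}. As in \cite{SS25}, the preconditioner may be split as $\bH=\bH_R\bH_L$ and the inner product may be weighted by an hpd matrix $\bW$, provided that $\bH=\bH_L^*\bW\bH_L$. The GMRES residual then satisfies \cite[Theorem 2.1]{SS25}
\begin{equation}\label{eq:min}
\|\br_k\|_\bH=\min_{q\in\mathbb P_k;\,q(0)=1}\|q(\bA\bH)\br_0\|_\bH=\min_{q\in\mathbb P_k;\,q(0)=1}\|q(\bB)\bH^{1/2}\br_0\|,
\end{equation}
where $\bB=\bH^{1/2}\bA\bH^{1/2}$.

\begin{theorem}\label{th:gmres}
Assume that $\bH$ is hpd and that the eigenvalues of $\bH\bM$ lie in $[\mu,\Lambda]$ with $\mu\ge0$. Let $s$ be the sequence of the moduli of the eigenvalues of $\bH\bN$. Then \eqref{eq:intro1} holds for all $T>0$ and all $\br_0$. If $\mu>0$ and $L\ge1$, then $\|\br_k\|_\bH\le e^{-L}\|\br_0\|_\bH$ as soon as
\[
k\ge(1+\delta)\Phi_s(L/\mu)+C(\Lambda/\mu)L .
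\]
The constants depend only on $\delta\in(0,1)$.
\end{theorem}

\begin{proof}
The skew-Hermitian part $\bH^{1/2}\bN\bH^{1/2}$ of $\bB$ has singular values $s_j$. Its Hermitian part has eigenvalues in $[\mu,\Lambda]$, so that $\|e^{-t\bB}\|\le e^{-\mu t}$. Also $\|e^{-T\bA\bH}\br_0\|_\bH=\|e^{-T\bB}\bH^{1/2}\br_0\|$. Both claims follow from \eqref{eq:min}, Theorem~\ref{th:flow} and Corollary~\ref{cor:count}.
\end{proof}

\begin{remark}
The flow can decay much faster than $e^{-\mu t}$, because $\bN$ can mix weakly damped modes with strongly damped ones. Let $\omega=\min_{y\in\mathbb R}\sigma_{\min}(\bB-iy\bI)\ge\mu$. Wei \cite{Wei21} proved that $\|e^{-t\bB}\|\le e^{\pi/2-\omega t}$ whenever $\bB+\bB^*$ is positive semi-definite. By Corollary~\ref{cor:count}, the count in Theorem~\ref{th:gmres} therefore holds with $(L+\pi/2)/\omega$ in place of $L/\mu$. This covers singular $\bM$, as long as $\bA\bH$ has no eigenvalue on the imaginary axis.
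\end{remark}

\section{Deflated GMRES}\label{sec:defl}

Assume now that $\mu>0$. For $\bY,\bZ\in\mathbb C^{n\times m}$ with $\bY^*\bA\bZ$ non-singular, let
\[
\bP_D=\bI-\bA\bZ(\bY^*\bA\bZ)^{-1}\bY^* .
\]
The residuals $\br_k=\bP_D(\bb-\bA\bx_k)$ of Deflated GMRES lie in $\ker\bY^*$, and they minimize $\|q(\bP_D\bA\bH)\br_0\|_\bH$ over $q\in\mathbb P_k$ with $q(0)=1$; see \cite[Section 3.1]{SS25}. We take for the columns of $\bY$ the $\bH^{-1}$-orthonormal eigenvectors of $\bN\bx=\lambda\bH^{-1}\bx$ for $m$ eigenvalues of largest modulus, with $m<n$.

The analysis in \cite{SS25} requires $\bY=\bH\bA\bZ$, so that computing $\bZ$ involves $\bA^{-1}$. It is observed there that $\bZ=\bY$ performs equally well in practice. The next theorem gives the same bound for both choices.

\begin{theorem}\label{th:defl}
Assume that $\bH$ is hpd, that the eigenvalues of $\bH\bM$ lie in $[\mu,\Lambda]$ with $\mu>0$, and that $\bY$ is as above. Let either $\bY=\bH\bA\bZ$ or $\bZ=\bY$. Then $\bP_D$ is well defined. For $L\ge1$, Deflated GMRES satisfies $\|\br_k\|_\bH\le e^{-L}\|\br_0\|_\bH$ as soon as
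\[
k\ge(1+\delta)\Phi_{s^{(m)}}(L/\mu)+C(\Lambda/\mu)L,\qquad s^{(m)}=(s_{m+1},s_{m+2},\dots),
\]
where $C$ depends only on $\delta\in(0,1)$.
\end{theorem}

\begin{proof}
The columns of $\bV=\bH^{-1/2}\bY$ are orthonormal eigenvectors of $\bH^{1/2}\bN\bH^{1/2}$. Complete them to an orthonormal basis. In this basis,
\[
\bB=\begin{pmatrix}\bM_{11}+\bN_{11}&\bM_{12}\\ \bM_{21}&\bM_{22}+\bN_{22}\end{pmatrix},
\]
where the blocks $\bM_{ij}$ are those of $\bH^{1/2}\bM\bH^{1/2}$, and the singular values of $\bN_{22}$ are $s^{(m)}$. Let $\hat\bZ=\bH^{-1/2}\bZ$. Then $\bY^*\bA\bZ=\bV^*\bB\hat\bZ$. Under the map $\br\mapsto\bH^{1/2}\br$, the space $\ker\bY^*$ becomes $\ker\bV^*$, and $\bP_D\bA\bH$ becomes
\[
\bB-\bB\hat\bZ(\bV^*\bB\hat\bZ)^{-1}\bV^*\bB .
\]
Let $\bB_D$ be the restriction of this matrix to $\ker\bV^*$.

If $\bY=\bH\bA\bZ$, then $\bB\hat\bZ=\bV$. Hence $\bY^*\bA\bZ=\bI$ and $\bB_D=\bN_{22}+\bM_{22}$.

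If $\bZ=\bY$, then $\hat\bZ=\bV$, and $\bY^*\bA\bZ=\bB_{11}:=\bM_{11}+\bN_{11}$ is non-singular. In this case $\bB_D$ is the Schur complement
\[
\bB_D=\bN_{22}+\bE,\qquad\bE=\bM_{22}-\bM_{21}\bB_{11}^{-1}\bM_{12}.
\]
For any $\bu$, let $\bv$ have the two blocks $-\bB_{11}^{-1}\bM_{12}\bu$ and $\bu$. Then $\Re(\bu^*\bB_D\bu)=\Re(\bv^*\bB\bv)\ge\mu\|\bu\|^2$. The matrix $\bM_{11}^{1/2}\bB_{11}^{-1}\bM_{11}^{1/2}$ is the inverse of the identity plus a skew-Hermitian matrix, so it is a contraction. Moreover $\|\bM_{11}^{-1/2}\bM_{12}\|^2\le\|\bM_{22}\|\le\Lambda$, because $\bM_{22}-\bM_{21}\bM_{11}^{-1}\bM_{12}$ is positive definite. Thus $\|\bE\|\le2\Lambda$.

In both cases $\bB_D$ is within $2\Lambda$ of $\bN_{22}$, and $\|e^{-t\bB_D}\|\le e^{-\mu t}$. Corollary~\ref{cor:count} concludes the proof.
\end{proof}

\begin{remark}
Taking $a=s_{m+1}$ in \eqref{eq:Phi} gives $\Phi_{s^{(m)}}(T)\le s_{m+1}T$, which is the linear rate associated with the deflated rectangle. It also gives $\Phi_s(T)\le m+s_{m+1}T$. So, to leading order, GMRES without any deflation attains that rate after a delay of at most $m$ iterations. This holds for all $m$ at once and for every spectrum.
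\end{remark}

\section{Solution of the worst-case problem}\label{sec:worst}

We now show that $\Phi_s$ cannot be replaced by anything smaller. An infinite sequence $s$ is called \emph{log-convex} if it is positive, non-increasing, and satisfies $s_j^2\le s_{j-1}s_{j+1}$ for $j\geq 2$. Constant sequences, geometric sequences and power laws are log-convex. If $s$ is log-convex, then so is $s^{(m)}$.

\paragraph{A tridiagonal example.}
The hard instance is a chain along which the flow travels with speed $u_j$ at site $j$, whereas a Krylov method advances by one site per iteration.

\begin{lemma}\label{lem:chain}
Let $\mu>0$ and $u_1\ge\dots\ge u_k>0$. There are a real skew-symmetric tridiagonal matrix $\bN$ of order $k+1$ and a vector $\bb\neq\mathbf 0$ with the following properties. The entries $\beta_j=\bN_{j,j+1}$ satisfy $0<\beta_j\le u_j/2$, with equality on the right if $j<k$ and $u_{j+1}=u_j$. Every $q\in\mathbb P_k$ with $q(0)=1$ satisfies
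\[
\|q(\mu\bI+\bN)\bb\|\ge\exp\Big(-\sum_{j=1}^k\operatorname{arcsinh}\frac\mu{u_j}\Big)\|\bb\| .
\]
\end{lemma}

\begin{proof}
For $j\le k$, let $z_j>0$ solve $z_j(\mu+z_j)=u_j^2/4$, and let $z_{k+1}=0$. The $z_j$ are non-increasing. Define $\beta_j>0$ by $\beta_j^2=z_j(\mu+z_{j+1})$. These entries have the stated properties. Define $\bb$ by $b_1=1$ and $b_{j+1}=z_jb_j/\beta_j$. For $j\ge2$,
\[
\big((\mu\bI+\bN)\bb\big)_j=(\mu+z_j)b_j-\beta_{j-1}b_{j-1}=0 .
\]
So $(\mu\bI+\bN)^i\bb$ is supported on the first $i$ coordinates for $1\le i\le k$. The last coordinate of $q(\mu\bI+\bN)\bb$ is therefore $b_{k+1}$.

Let $F_j=(\mu+z_j)b_j^2$ for $j\le k+1$, and $F_{k+2}=0$. Then $F_{j+1}=z_jb_j^2=F_j-\mu b_j^2$. Summing gives $\mu\|\bb\|^2=F_1$, while $\mu b_{k+1}^2=F_{k+1}$. Hence
\[
\frac{b_{k+1}^2}{\|\bb\|^2}=\prod_{j=1}^k\frac{z_j}{\mu+z_j}\cdot
\]
Finally $z_j=\frac12u_je^{-\alpha_j}$ and $\mu+z_j=\frac12u_je^{\alpha_j}$, with $\sinh\alpha_j=\mu/u_j$.
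\end{proof}

\paragraph{From eigenvalues to speeds.}
The next lemma selects the speeds. This is the only place where log-convexity is used.

\begin{lemma}\label{lem:speed}
Let $s$ be log-convex and $T>0$. There are a non-increasing function $v:[0,\infty)\to(0,s_1]$ and a number $X\ge\Phi_s(T)-1$ such that $\int_0^Xdx/v(x)=T$ and
\begin{equation}\label{eq:arcsine}
\frac2\pi\int_{\{x;\,v(x)>\tau\}}\arccos\frac\tau{v(x)}\,dx\le\#\{j;\,s_j>\tau\}\qquad\text{for all }\tau>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma(t)$, $t\ge0$, be defined by $\sigma(j-1)=s_j$, with $\log\sigma$ affine between consecutive integers. Let $s_\infty=\lim_js_j$, and set
\[
\mathcal N(\tau)=\big|\{t;\,\sigma(t)>\tau\}\big|,\qquad\Psi(a)=\int_0^\infty\psi(\sigma(t)/a)\,dt .
\]
Since $s_{j+1}\le\sigma\le s_j$ on $[j-1,j]$,
\begin{equation}\label{eq:interp}
\mathcal N(\tau)\le\#\{j;\,s_j>\tau\},\qquad\Psi(a)\ge\sum_j\psi(s_j/a)-1 .
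\end{equation}
The function $\log\sigma$ is convex and non-increasing. Hence $\mathcal N$ is a convex non-increasing function of $\log\tau$ on $(s_\infty,\infty)$. So $h(\tau)=-\tau\mathcal N'(\tau)$ is non-negative and non-increasing there, and it vanishes for $\tau>s_1$. For $a>s_\infty$, define
\[
\nu(a)=\int_{\{t;\,\sigma(t)>a\}}\frac{dt}{\psi(\sigma(t)/a)}=\int_a^\infty\frac{h(\tau)\,d\tau}{\sqrt{\tau^2-a^2}}=\int_0^\infty h(a\cosh u)\,du .
\]
The last expression shows that $\nu$ is finite and non-increasing. Put $\nu(a)=\infty$ for $0<a\le s_\infty$, and let $v(x)=\sup\{a>0;\,\nu(a)>x\}$. This function is non-increasing, and $s_\infty\le v\le s_1$. It is positive, because if $s_\infty=0$ then $\nu(a)\ge\mathcal N(a)\to\infty$ as $a\to0$. For almost all $a>s_\infty$ we have $|\{x;\,v(x)>a\}|=\nu(a)$.

For $0<\tau<\varsigma$, the substitution $a\mapsto a^{-2}$ gives
\[
\frac2\pi\int_\tau^\varsigma\frac{1}{\psi(\varsigma/a)}\,\frac{\tau\,da}{a\sqrt{a^2-\tau^2}}=1,
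\qquad
\int_\tau^\varsigma\frac1{\psi(\varsigma/a)}\,\frac{\tau\,da}{a^2}=\psi(\varsigma/\tau).
\]
The two weights are the derivatives in $a$ of $\arccos(\tau/a)$ and of $1-\tau/a$. Take $\varsigma=\sigma(t)$, integrate over $\{t;\,\sigma(t)>\tau\}$, and apply Tonelli's theorem twice. For $\tau>0$ with $\tau\ge s_\infty$, the result is
\begin{equation}\label{eq:abel}
\mathcal N(\tau)=\frac2\pi\int_{\{v>\tau\}}\arccos\frac\tau{v(x)}\,dx,\qquad
\Psi(\tau)=\int_{\{v>\tau\}}\Big(1-\frac\tau{v(x)}\Big)dx .
\end{equation}
The first identity and \eqref{eq:interp} give \eqref{eq:arcsine}; for $\tau<s_\infty$ its right hand side is infinite.

Since $0<v\le s_1$, there is $X$ with $\int_0^Xdx/v=T$. With $a=v(X)$, the second identity in \eqref{eq:abel} reads $\Psi(a)=X-aT$. By \eqref{eq:interp}, $\Phi_s(T)\le aT+\Psi(a)+1=X+1$.
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
For every $\delta\in(0,1)$ there is $C$, depending only on $\delta$, with the following property. Let $s$ be log-convex and let $\mu,T>0$. There are an integer $k\ge(1-\delta)\Phi_s(T)-C$, a real skew-symmetric matrix $\bN$ with $\|\bN\|<s_1$ whose $j$-th singular value is at most $s_j$ for all $j$, and a vector $\bb$, such that
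\[
\min_{q\in\mathbb P_k;\,q(0)=1}\|q(\mu\bI+\bN)\bb\|>e^{-\mu T}\|\bb\|=\|e^{-T(\mu\bI+\bN)}\bb\| .
\]
\end{theorem}

\begin{proof}
Let $v$ and $X$ be given by Lemma~\ref{lem:speed}. Set
\[
Q=\lceil1/\delta\rceil,\qquad\ell=4Q^2,\qquad\ell'=(1-1/Q)\ell,\qquad P=\lfloor X/\ell\rfloor-1,\qquad C=2\ell+1 .
\]
If $P\le0$, then $\Phi_s(T)\le C$, and $k=0$, $\bN=0$ will do. Otherwise let $k=P\ell'$, which is at least $(1-\delta)\Phi_s(T)-C$. Divide the sites $1,\dots,k$ into $P$ consecutive blocks of $\ell'$ sites. Give every site of block $i$ the speed $\bar u_i=(1-1/Q)\,v(i\ell)$, and let $\bN$ and $\bb$ be given by Lemma~\ref{lem:chain}. Then $\|\bN\|\le\bar u_1<s_1$. The residual bound follows from $\operatorname{arcsinh}x<x$ and
\[
\sum_{j=1}^k\frac1{u_j}=\sum_{i=1}^P\frac\ell{v(i\ell)}\le\int_\ell^{(P+1)\ell}\frac{dx}{v(x)}\le T .
\]

It remains to count the singular values of $\bN$ that exceed a given $\tau>0$. Let $i_*\ge0$ be the number of blocks with $\bar u_i>\tau$. Set to zero the coupling $\beta_j$ that follows each of these blocks. This is a perturbation of rank at most $2i_*$, so it changes the count by at most $2i_*$. The matrix then splits into $i_*$ tridiagonal Toeplitz blocks and a remainder. The entries of the remainder are at most $\tau/2$ in modulus, so its norm is at most $\tau$.

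For $i\le i_*$, let $\theta_i=\frac2\pi\arccos\big(\tau/v(i\ell)\big)$. The singular values of block $i$ are $\bar u_i|\cos(\pi p/(\ell'+1))|$, $p=1,\dots,\ell'$. At most $(\ell'+1)\theta_i\le\ell'\theta_i+1$ of them exceed $\tau$. Since $\tau/v(i\ell)<1-1/Q$, we have $\theta_i\ge\frac2\pi\sqrt{2/Q}$, and so $(\ell-\ell')\theta_i=4Q\theta_i\ge3$. The number of singular values of $\bN$ above $\tau$ is thus at most
\[
\sum_{i\le i_*}(\ell'\theta_i+3)\le\sum_{i\le i_*}\ell\,\theta_i\le\#\{j;\,s_j>\tau\},
\]
by the monotonicity of $v$ and \eqref{eq:arcsine}. Taking $\tau=s_j$ shows that the $j$-th singular value is at most $s_j$.
\end{proof}

\paragraph{The worst case.}
Fix $0<\mu\le\Lambda$ and a log-convex sequence $s$. Consider all systems \eqref{eq:sys}, of any order $n>m$, and all hpd $\bH$, such that the eigenvalues of $\bH\bM$ lie in $[\mu,\Lambda]$ and the $j$-th largest eigenvalue modulus of $\bH\bN$ is at most $s_j$. Let $k_m(L)$ be the least $k$ such that $\|\br_k\|_\bH\le e^{-L}\|\br_0\|_\bH$ for all these systems and all $\br_0$, when $m$ eigenvectors are deflated as in Theorem~\ref{th:defl}. Either choice of $\bZ$ may be used, and $m=0$ means no deflation.

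\begin{theorem}[Exact leading term]\label{th:main}
For every $\delta\in(0,1)$ there is $C$, depending only on $\delta$, such that for every log-convex $s$, all $0<\mu\le\Lambda$, all $m\ge0$ and all $L\ge1$,
\[
(1-\delta)\,\Phi_{s^{(m)}}(L/\mu)-C\ \le\ k_m(L)\ \le\ (1+\delta)\,\Phi_{s^{(m)}}(L/\mu)+C(\Lambda/\mu)L .
\]
Moreover,
\begin{equation}\label{eq:exchange}
k_0(L)\le(1+\delta)\big(k_m(L)+m\big)+C(\Lambda/\mu)L .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound follows from Theorems~\ref{th:gmres} and~\ref{th:defl}, because $\Phi_s$ is monotone in $s$.

For the lower bound, apply Theorem~\ref{th:lower} to $s^{(m)}$ with $T=L/\mu$, and call the resulting matrix $\bN'$. Take $\bH=\bI$ and $\bA=\mu\bI+\diag(is_m\bI_m,\bN')$, the first block being absent if $m=0$. This system belongs to the class. Since $\|\bN'\|<s_{m+1}\leq s_m$, deflation removes exactly the first block, for both choices of $\bZ$. With the right hand side from Theorem~\ref{th:lower} in the second block and $\bx_0=\mathbf 0$, Deflated GMRES reduces to GMRES for $\mu\bI+\bN'$.

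Finally, $\psi\le1$ gives $\Phi_s\le\Phi_{s^{(m)}}+m$. Combining the upper bound for $k_0$ with the lower bound for $k_m$, both with $\delta/3$ in place of $\delta$, yields \eqref{eq:exchange}.
\end{proof}

\begin{remark}
By \eqref{eq:exchange}, deflating $m$ dominant eigenvectors saves at most $m$ iterations in the worst case, up to lower order terms. If each eigenvector costs at least one application of $\bH$ and $\bN$, then this deflation cannot improve the leading worst-case cost of a single solve, counted in such applications. Its benefit must come from several right hand sides, or from savings in orthogonalization.
\end{remark}

\paragraph{Power laws.}
The decay $s_j\approx\eta j^{-1/d}$ is the one expected of a first order term preconditioned by a second order operator in $d$ space dimensions, with $\eta$ proportional to the strength of the convection. In that case $\Phi_s$ is explicit.

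\begin{corollary}\label{cor:weyl}
Let $s_j=\eta j^{-1/d}$ and $\gamma_d=\int_0^1\sqrt{1-t^{2/d}}\,dt$. If $L\geq 1$ and $\eta/\Lambda$ is large compared with $(\Lambda L/\mu)^{1/d}$, in the sense that their ratio tends to infinity, then
\[
k_0(L)=(1+o(1))\;\Big(1+\frac1d\Big)(d\gamma_d)^{\frac1{d+1}}\Big(\frac{\eta L}\mu\Big)^{\frac d{d+1}} .
\]
The constant is $\sqrt\pi$ for $d=1$ and $(9/2)^{1/3}$ for $d=2$. Furthermore, for $d=2$ and any $m\ge0$, $k>0$, we have $k-1\le\Phi_{s^{(m)}}(T)\le k$ at
\begin{equation}\label{eq:Tkm}
T=T(k,m):=\frac{\sqrt2}{3\eta}\,\frac{k\,(R+2m)}{\sqrt{R+m}},\qquad R=\sqrt{k^2+m^2}.
\end{equation}
\end{corollary}

\begin{proof}
The sum $\sum_{j>m}\psi(s_j/a)$ lies between $\Psi_m(a)-1$ and $\Psi_m(a)$, where
\[
\Psi_m(a)=\int_m^\infty\psi(\eta t^{-1/d}/a)\,dt .
\]
We have $\Psi_0(a)=\gamma_d(\eta/a)^d$. Minimizing $aT+\Psi_0(a)$ gives the stated expression for $T=L/\mu$. By hypothesis it dominates $(\Lambda/\mu)L$, so Theorem~\ref{th:main} gives the first claim.

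For $d=2$, we have $\Psi_m(a)=\frac23(\eta/a)^2u^3$ with $u=(1-ma^2/\eta^2)_+^{1/2}$, and this is a convex function of $a$. At $a=\eta\sqrt{2/(R+m)}$ one finds
\[
u=\frac{R-m}k,\qquad\Psi_m(a)=\frac{ku^2}3,\qquad-\Psi_m'(a)=\frac ka\Big(1-\frac{u^2}3\Big)=T(k,m).
\]
So this $a$ minimizes $aT(k,m)+\Psi_m(a)$, and the minimum is $k$.
\end{proof}

For fixed $\mu$, $\Lambda$ and $L$, the count thus grows like $\eta^{d/(d+1)}$, whereas the rectangle of half-height $s_1$ predicts growth like $\eta$. Formula \eqref{eq:Tkm} also prices deflation. For example, $T(k/2,\sqrt3k/2)=T(k,0)$. In two dimensions and in the tall regime, halving a worst-case count of $k$ iterations therefore takes about $0.87k$ deflation vectors.

\section{Numerical Results}\label{sec:num}

We compare \eqref{eq:Tkm} with the data published in \cite[Section 5]{SS25}; no new experiment was run. The problem there is a two-dimensional convection-diffusion-reaction equation with a two-level Schwarz preconditioner, for which $[\mu,\Lambda]=[0.21,3.00]$. The reported eigenvalues are $s_1=48.9$, $s_{101}=11.7$, $s_{301}=7.10$ and $s_{600}=4.87$. For the last three, $\sqrt j\,s_j$ is $118$, $123$ and $119$, so we use $s_j=120\,j^{-1/2}$.

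Let $L_{\rm obs}=\log(\|\br_0\|_\bH/\|\br_k\|_\bH)$. If GMRES behaves like the flow at time $T(k,m)$, then $L_{\rm obs}/T(k,m)$ is a mean damping rate. It should lie in $[\mu,\Lambda]$ and vary little with $k$ and $m$. Table~\ref{tab:data} lists this ratio, along with the one obtained from the time $k/s_{m+1}$ that corresponds to the rectangle.

\begin{table}[htb]
\centering
\begin{tabular}{cc|ccc|c|cc}
$m$&$k$&Bound in \cite{SS25}&Residual&$L_{\rm obs}$&$L_{\rm obs}\,s_{m+1}/k$&$T(k,m)$&$L_{\rm obs}/T(k,m)$\\ \hline
0&100&2.29&$1.3\cdot10^{-2}$&4.34&2.12&3.93&1.11\\
0&180&2.08&$2.3\cdot10^{-4}$&8.38&2.28&9.49&0.88\\
100&100&1.02&$9.4\cdot10^{-4}$&6.97&0.82&8.63&0.81\\
100&180&0.29&$7.3\cdot10^{-7}$&14.13&0.92&16.41&0.86\\
300&100&0.43&$7.3\cdot10^{-6}$&11.83&0.84&14.50&0.82\\
300&180&0.061&$9.7\cdot10^{-11}$&23.06&0.91&26.35&0.88
\end{tabular}
\caption{Relative residuals from \cite{SS25} with deflation of $m$ eigenvectors of $\bH\bN$, compared with the time \eqref{eq:Tkm} for $\eta=120$.}
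\label{tab:data}
\end{table}

The residuals span eight orders of magnitude, and five of the six ratios in the last column lie between $0.81$ and $0.88$. With the rectangle, the ratio changes by a factor of more than two between the deflated and the undeflated runs. This comparison is an illustration and not a certified bound. The optimal threshold $a$ is only two to six times $\Lambda$ in this example, which is far too small for the constants in our proofs.

\section{Conclusion}

We have shown that preconditioned GMRES in the $\bH$-inner product keeps pace with the flow of $-\bA\bH$ whenever the Hermitian part is positive semi-definite. Reaching time $T$ costs $\Phi_s(T)$ iterations to leading order, provided that $\Phi_s(T)$ dominates $\lambda_{\max}(\bH\bM)T$. For positive definite systems and log-convex bounds on the spectrum of $\bH\bN$, this is the exact worst case, with or without spectral deflation. The assumption $\bY=\bH\bA\bZ$ can be replaced by $\bZ=\bY$ without changing the leading term.

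Several questions remain. The constants, which are powers of $1/\delta$, have not been optimized and are large. For sequences that are not log-convex, only the upper bound is proved. The lower bound concerns a class of matrices, and a particular discretized equation may converge faster. The variant $\bZ=\bN\bY$ tested in \cite{SS25} is not covered. Finally, the exact worst case is not determined here for rectangles that are not tall.

\end{document}
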